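\documentclass[a4paper]{scrartcl}
\usepackage{amssymb,amsthm,amsmath,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bV}{\bar{V}}
\newcommand{\bW}{\bar{W}}
\newcommand{\bF}{\bar{\mathcal{F}}}
\newcommand{\bM}{\bar{\mathcal{M}}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{A Necessary and Sufficient Condition for Continuity of the Optimal Value of a Singular Semidefinite Program}
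\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perturbations of all the data of a semidefinite program whose dual problem need not be strictly feasible. Sekiguchi and Waki proved that the optimal value is continuous if the primal problem is strictly feasible, the minimal faces of the dual problems converge, and a rank stays constant. We remove the last two hypotheses. After a rescaling, and along subsequences with bounded values, the perturbed problems converge to an essentially unique nonsingular program. This program gives the limits of the feasible sets and optimal values, and hence a necessary and sufficient condition for continuity. We also find the sharp H\"older exponent in the earlier theorem. For analytic perturbations, the limit program is reached with finitely many reducing certificates. For polynomial perturbations, deciding continuity is polynomial-time equivalent to semidefinite feasibility. Finally, we treat a control problem for which continuity had been observed numerically.
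\end{abstract}

\section{Introduction}

A \textit{semidefinite program} (SDP) optimizes a linear function over the solutions of a linear matrix inequality (LMI). It is \textit{nonsingular} if it and its dual are strictly feasible and its coefficient matrices are linearly independent. The optimal value is then continuous in the data; see, e.g., \cite{BS}. For a singular SDP, an arbitrarily small change of the coefficient matrices can make the value jump.

Several analyses of singular SDPs keep the coefficient matrices fixed. Cheung and Wolkowicz \cite{CW} perturb the constant matrix, and Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO1,TLMO2} shift the two cones by multiples of the identity. The closest work to ours is that of Sekiguchi and Waki \cite[Theorem 3.1]{SW}, who perturb all the data. For a strictly feasible primal problem with independent coefficient matrices, they prove continuity when the perturbed dual problems are feasible, their minimal faces converge to the unperturbed one, and the constraints restricted to these faces have constant rank. These conditions are only sufficient. They fail whenever the perturbation restores strict feasibility, and they do not describe the jump when there is one.

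Our first contribution is a necessary and sufficient condition (Theorem \ref{thm:main}). We allow a basis of the perturbed minimal face to become rank deficient in the limit, and we take the limit of the span of the constraints written in that basis. For a suitable basis this gives a nonsingular SDP, the \textit{limit problem}. The value is continuous exactly when an optimal solution of the unperturbed dual problem lifts to the limit problem. As consequences, we obtain the theorem of \cite{SW} with a sharp rate and without linear independence (Corollary \ref{cor:rate}), and we determine its exact scope for bounded feasible sets (Corollary \ref{cor:scope}).

Limit problems for linear programs were constructed by Pervozvanskii and Gaitsgori \cite{PG} and, without Slater's condition, by Avrachenkov, Burachik, Filar and Gaitsgory \cite{ABFG}. Our existence proof moves an analytic center to the identity, as interior point methods do. Averkov, Kaibel and Weltge \cite{AKW} use a related normalization to bound the coefficients of semidefinite representations.

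Our second contribution makes the condition effective. For analytic perturbations, a variant of facial reduction finds the limit problem in finitely many steps (Theorem \ref{thm:procedure}). Its step is modeled on the rescaling in Chubanov's method \cite{Chubanov,LKMT} and on Langton's elementary modifications \cite{Langton}. For polynomial perturbations, continuity is equivalent to feasibility of one LMI of polynomial size, and every LMI can be encoded in such a continuity question (Theorem \ref{thm:lmi}). Here we adapt a technique of Bodirsky, Loho and Skomra \cite{BLS}; see also \cite{TV}.

Section \ref{sec:pre} collects the background. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:effective} treats analytic and polynomial perturbations, Section \ref{sec:control} applies the results to the control problem of \cite{SW}, and Section \ref{sec:concl} concludes.

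\section{Preliminaries on Semidefinite Programs and Minimal Faces}\label{sec:pre}

\subsection{Perturbed Semidefinite Programs}

We write $\S^n$ and $\S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$. We put $A\bullet B=\tr(AB)$ and $[m]=\{1,\dots,m\}$, and we use the Frobenius norm. For $t\ge0$, consider
\begin{align}
&\sup_y\Big\{b(t)^Ty: A_0(t)-\sum_{k\in[m]}y_kA_k(t)\in\S^n_+\Big\},\tag{$P_t$}\\
&\inf_X\big\{A_0(t)\bullet X: A_k(t)\bullet X=b_k(t)\ (k\in[m]),\ X\in\S^n_+\big\}.\tag{$D_t$}
\end{align}
At $t=0$ we write $(P)$, $(D)$, $A_k$ and $b$. We always assume that
\[
\varepsilon(t):=\sum_{k=0}^m\|A_k(t)-A_k\|+\|b(t)-b\|\to0\qquad(t\to0).
\]
Let $\cF(t)$ and $v(t)$ be the feasible set and the optimal value of $(D_t)$.

\begin{condition}\label{cond:main}
$(P)$ is strictly feasible, and $(D_t)$ is feasible for all small $t\ge0$.
\end{condition}

Both requirements are among the hypotheses of \cite[Theorem 3.1]{SW}. The second is necessary for $v$ to be finite and continuous at $0$.

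\begin{lemma}\label{lem:coercive}
Under Condition \ref{cond:main}, there are $c_1,c_2>0$ such that $A_0(t)\bullet X\ge c_1\tr X-c_2$ for all small $t\ge0$ and all $X\in\cF(t)$. Hence $(D_t)$ has optimal solutions, and they are bounded along any sequence $t_j\to0$ on which $v$ is bounded above.
\end{lemma}
\begin{proof}
Let $y$ be strictly feasible for $(P)$. Then $Z(t)=A_0(t)-\sum_ky_kA_k(t)\succeq c_1I$ for some $c_1>0$ and all small $t$. On $\cF(t)$ we have $A_0(t)\bullet X=Z(t)\bullet X+b(t)^Ty$.
\end{proof}

By the separation theorem, $(P)$ is strictly feasible if and only if no nonzero $X\succeq0$ satisfies $A_k\bullet X=0$ $(k\in[m])$ and $A_0\bullet X\le0$. In particular, if $\cF(0)$ is nonempty and bounded, then $(P)$ is strictly feasible for every $A_0$.

\subsection{Facial Reduction}

Every nonempty face of $\S^n_+$ has the form $V\S^p_+V^T$, where $V\in\R^{n\times p}$ has rank $p$. We say that $V$ \textit{spans} this face, and we call $p$ its \textit{order}. The case $p=0$ is allowed, with the only element of $\S^0$ counted as positive definite. The \textit{minimal face} of $(D)$ is the smallest face containing $\cF(0)$. The following facts are standard \cite{BW,DW}.

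\begin{lemma}\label{lem:fr}
Let $(D)$ be feasible.
\begin{enumerate}
\item A face $V\S^p_+V^T$ containing $\cF(0)$ is the minimal face if and only if $VWV^T\in\cF(0)$ for some $W\succ0$.
\item $(D)$ fails to be strictly feasible if and only if $\Span\{(A_k,b_k):k\in[m]\}$ contains a pair $(U,0)$ with $U\succeq0$ and $U\ne O$.
\end{enumerate}
\end{lemma}

Such a matrix $U$ is a \textit{reducing certificate}. Facial reduction restricts the problem to the face orthogonal to $U$ and repeats this step. The least number of steps that reaches the minimal face is the \textit{singularity degree}.

\begin{theorem}[Sturm \cite{Sturm}; see also \cite{DW}]\label{thm:sturm}
Let $(D)$ be feasible with singularity degree $d$. For every bounded subset of $\S^n_+$ there is $c>0$ such that each $X$ in the subset lies within distance $c\,(\max_k|A_k\bullet X-b_k|)^{2^{-d}}$ of $\cF(0)$.
\end{theorem}

\section{Main Result}\label{sec:main}

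\subsection{The Limit Problem and the Continuity Criterion}

For $V\in\R^{n\times p}$ and a linear subspace $\cM\subset\S^p\times\R$, put
\begin{align*}
\cM(V,t)&=\Span\{(V^TA_k(t)V,\ b_k(t)):k\in[m]\},\\
\cS(\cM)&=\{W\in\S^p_+: B\bullet W=\beta\ \text{ for all }(B,\beta)\in\cM\}.
\end{align*}
Thus $W\succeq0$ belongs to $\cS(\cM(V,t))$ exactly when $VWV^T\in\cF(t)$.

The distance $\operatorname{dist}(\cM,\cM')$ between subspaces is the norm of the difference of their orthogonal projectors. The set of all subspaces is compact for this distance. Subspaces converge if and only if they have bases converging to a basis of the limit, and the bases can be chosen to converge at the same rate. Other sets converge in the sense of Painlev\'e and Kuratowski: each point of the limit set is a limit of points of the sets, and each cluster point of such points lies in the limit set.

Let $T\subset(0,\infty)$ be a set accumulating at $0$, such as an interval or a sequence. Limits are taken as $t\to0$ in $T$.

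\begin{definition}
A \textit{scaling} on $T$ is a family of matrices $V(t)\in\R^{n\times p}$ of rank $p$ such that $\cF(t)\subset V(t)\S^p_+V(t)^T$ and the limits
\[
\bV=\lim V(t),\qquad \bM=\lim\cM(V(t),t)
\]
exist. The rank of $\bV$ may be less than $p$. The \textit{limit problem} is
\begin{equation}
\bar v=\inf_W\{\bV^TA_0\bV\bullet W: W\in\cS(\bM)\},\tag{$\bar D$}
\end{equation}
and we put $\bF=\bV\cS(\bM)\bV^T$. The scaling is \textit{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $\cS(\bM)$ contains a positive definite matrix;
\item $W=O$ is the only $W\succeq0$ with $\bV W\bV^T=O$ and $B\bullet W=0$ for all $(B,\beta)\in\bM$.
\end{enumerate}
\end{definition}

Conditions (R1) and (R2) involve neither $t$ nor the objective. Under Condition \ref{cond:main}, they say that $(\bar D)$, written with a basis $\{(B_i,\beta_i)\}$ of $\bM$, is nonsingular. Indeed, the $B_i$ are independent because the equations are consistent. Moreover $(\bV^TA_k\bV,b_k)\in\bM$ for $k\in[m]$. So if all $B_i\bullet W$ vanish, then $\bV^TA_0\bV\bullet W=Z\bullet\bV W\bV^T$, where $Z\succ0$ is a slack matrix of $(P)$. Hence (R2) is equivalent to strict feasibility of the primal problem associated with $(\bar D)$.

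\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:main}.
\begin{enumerate}
\item \textup{(Existence)} Every sequence $t_j\downarrow0$ on which $v$ is bounded above has a subsequence that admits a regular scaling.
\item \textup{(Limit)} For every regular scaling, $\cF(t)\to\bF\subset\cF(0)$, the infimum in $(\bar D)$ is attained, and $|v(t)-\bar v|=O(\delta(t))$, where
\[
\delta(t)=\|A_0(t)-A_0\|+\|V(t)-\bV\|+\operatorname{dist}(\cM(V(t),t),\bM).
\]
\item \textup{(Uniqueness)} If two regular scalings on $T$ have limits $(\bV,\bM)$ and $(\bV',\bM')$, then there is a nonsingular matrix $R$ with $\bV'=\bV R$ and $\bM'=\{(R^TBR,\beta):(B,\beta)\in\bM\}$.
\item \textup{(Criterion)} The value $v$ is continuous at $0$ if and only if every sequence $t_j\downarrow0$ has a subsequence with a regular scaling such that $\bV W\bV^T$ is optimal for $(D)$ for some $W\in\cS(\bM)$.
\end{enumerate}
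\end{theorem}

For analytic data no subsequences are needed, by Theorem \ref{thm:procedure}.

To compare with \cite{SW}, let $V\in\R^{n\times r}$ have orthonormal columns and span the minimal face of $(D)$. The face and rank hypotheses of \cite[Theorem 3.1]{SW} can be stated as follows.
\begin{enumerate}[label=(H\arabic*)]
\item For small $t\ge0$, the minimal face of $(D_t)$ is spanned by some $V(t)\in\R^{n\times r}$, and $V(t)\to V(0)=V$.
\item The number $\rho(t)=\dim\Span\{V(t)^TA_k(t)V(t):k\in[m]\}$ is constant for small $t\ge0$.
\end{enumerate}
In this case the limit problem is just the facially reduced form of $(D)$.

\begin{corollary}\label{cor:rate}
Assume Condition \ref{cond:main}, \textup{(H1)} and \textup{(H2)}. If $(D)$ has singularity degree $d$, then
\[
|v(t)-v(0)|=O\big(\varepsilon(t)^{2^{-d}}\big).
\]
If in addition the minimal face does not depend on $t$, then $|v(t)-v(0)|=O(\varepsilon(t))$.
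\end{corollary}

\begin{corollary}\label{cor:scope}
Let $\cF(0)$ be bounded, and let $(D_t)$ be feasible for all small $t\ge0$.
\begin{enumerate}
\item The value is continuous at $0$ for every objective if and only if $\bF=\cF(0)$ for every regular scaling.
\item \textup{(H1)} and \textup{(H2)} hold if and only if the value is continuous at $0$ for every objective and the minimal face of $(D_t)$ has order at most $r$ for all small $t$.
\end{enumerate}
\end{corollary}

Two examples precede the proofs. The first computes a jump, and the second shows that the exponent $2^{-d}$ is optimal.

\begin{example}\label{ex:jump}
The problem in \cite[Example 3.4]{SW} minimizes $X_{33}$ over $X\in\S^3_+$ subject to
\[
X_{22}=2,\quad X_{23}=1,\quad X_{11}+2(1-t^2)X_{23}=2,\quad X_{13}=tX_{22}.
\]
Here $v(0)=1/2$. With $V(t)=\operatorname{diag}(t,1,1)$, the space $\cM(V(t),t)$ is spanned for every $t>0$ by the equations
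\[
W_{22}=2,\quad W_{23}=1,\quad W_{11}=2,\quad W_{13}=2.
\]
The choice $W_{12}=1$, $W_{33}=3$ verifies (R1), and the third equation gives (R2). Feasibility forces $W_{33}\ge2$, and all such values occur with $W_{12}=1$. Hence $\bF=\{X\in\cF(0):X_{33}\ge2\}$ and $v(t)\to2$.
\end{example}

\begin{example}
Fix $d\ge1$ and index the matrices by $0,\dots,d+1$. Let
\[
x(t)=(1,t^{1/2},t^{1/4},\dots,t^{2^{-d}},0)^T,
\]
and let $U(t)$ be the orthogonal projector onto $x(t)^\perp$. Minimize $X_{0d}$ over $X\succeq0$ subject to
\[
X_{00}=1,\quad X_{11}=t,\quad X_{ii}=X_{0,i-1}\ (2\le i\le d),\quad X_{d+1,d+1}+t\,U(t)\bullet X=0.
\]
For $t>0$, the last equation forces $X$ to be a multiple of $x(t)x(t)^T$, and so $\cF(t)=\{x(t)x(t)^T\}$. This formula also holds at $t=0$. There, one reduction step removes rows $1$ and $d+1$, and $d-1$ further steps remove rows $2,\dots,d$. Condition \ref{cond:main}, (H1) and (H2) hold with $V(t)=x(t)$ and $\rho(t)=1$. The size $\varepsilon(t)$ is proportional to $t$, while $v(t)-v(0)=t^{2^{-d}}$. By Corollary \ref{cor:rate}, the singularity degree is exactly $d$.
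\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma constructs the scaling. Fix $t$ with $\cF(t)\neq\emptyset$, let $P\in\R^{n\times p}$ span the minimal face of $(D_t)$, and put
\[
\cL=\{(Y,\tau)\in\S^p\times\R: A_k(t)\bullet PYP^T=\tau b_k(t)\ (k\in[m])\}.
\]
By Lemma \ref{lem:fr}, the part of $\cL$ where $Y\succ0$ and $\tau>0$ is nonempty. On it, the function
\[
P^TP\bullet Y+\tau-\log\det Y-\log\tau
\]
is strictly convex. Its sublevel sets are compact because $P^TP\succ0$. We call its unique minimizer the \textit{center}.

\begin{lemma}\label{lem:center}
Let $(Y,\tau)$ be the center, write $Y=HH^T$ with $H$ square, and put $G=PH$. Then
\begin{gather}
\|G\|^2+\tau=p+1,\qquad \tau^{-1}I\in\cS(\cM(G,t)),\label{eq:c1}\\
(I-G^TG,\ 1-\tau^{-1})\in\cM(G,t),\label{eq:c2}\\
\tr W+\tau^{-1}=\tr X+1\quad\text{whenever }X=GWG^T\in\cF(t).\label{eq:c3}
\end{gather}
\end{lemma}
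\begin{proof}
The optimality condition is
\begin{equation}\label{eq:opt}
(P^TP-Y^{-1},\ 1-\tau^{-1})\in\cL^\perp=\{(-B,\beta):(B,\beta)\in\cM(P,t)\}.
\end{equation}
Pairing it with $(Y,\tau)$ gives the equality in \eqref{eq:c1}. The inclusion in \eqref{eq:c1} restates $(Y,\tau)\in\cL$. The map $(B,\beta)\mapsto(H^TBH,\beta)$ sends $\cM(P,t)$ onto $\cM(G,t)$, so \eqref{eq:opt} gives \eqref{eq:c2}. Finally, \eqref{eq:c3} is the equation that \eqref{eq:c2} imposes on $W$.
\end{proof}

The first part of the next lemma is a case of Robinson's stability theorem \cite{Robinson}. We include its short proof.

\begin{lemma}\label{lem:transfer}
Let $V(t)$ be a scaling and put $\cM(t)=\cM(V(t),t)$.
\begin{enumerate}
\item Suppose \textup{(R1)} holds. For each $K>0$ there is $c>0$ such that, for small $t\in T$, every point of norm at most $K$ in one of the sets $\cS(\cM(t))$ and $\cS(\bM)$ lies within $c\,\delta(t)$ of the other set.
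\item Suppose \textup{(R2)} holds. If $t_j\to0$, $W_j\in\cS(\cM(t_j))$, and $V(t_j)W_jV(t_j)^T$ is bounded, then $W_j$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose bases of $\cM(t)$ and $\bM$ that differ by $O(\delta(t))$. They define two systems of linear equations in $W$. The limit system is consistent and its equations are independent, so its linear part is surjective. Thus both linear parts have right inverses that are bounded uniformly for small $t$. A solution of either system with norm at most $K$ can therefore be corrected by $O(\delta(t))$ to a solution of the other.

Applied to the matrix in (R1), this shows that each system has a uniformly bounded solution $\widehat W\succeq\lambda I$, with $\lambda>0$ independent of $t$. Let $W\succeq0$ solve one system, and let $W+\Delta$ and $\widehat W$ solve the other, where $\|\Delta\|=O(\delta(t))$. Put $\alpha=\|\Delta\|/\lambda$, which is at most $1$ for small $t$. Then $(1-\alpha)(W+\Delta)+\alpha\widehat W$ is a positive semidefinite solution of the other system, within $O(\delta(t))$ of $W$. This proves Part 1.

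If $\|W_j\|\to\infty$ along a subsequence in Part 2, then a cluster point of $W_j/\|W_j\|$ along it violates (R2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Part 1.} Take $G_j$ and $\tau_j$ from Lemma \ref{lem:center} at $t=t_j$. By Lemma \ref{lem:coercive} there is a bounded sequence $X_j\in\cF(t_j)$. Hence $\tau_j^{-1}$ is bounded by \eqref{eq:c3}, and $G_j$ and $\tau_j$ are bounded by \eqref{eq:c1}. Pass to a subsequence on which $p$ is constant, $G_j\to\bV$, $\tau_j\to\bar\tau>0$ and $\cM(G_j,t_j)\to\bM$. This is a scaling. It satisfies (R1) because $\bar\tau^{-1}I\in\cS(\bM)$. By \eqref{eq:c2},
\[
(I-\bV^T\bV,\ 1-\bar\tau^{-1})\in\bM .
\]
So a matrix $W$ as in (R2) satisfies $\tr W=\tr(\bV W\bV^T)=0$, and $W=O$.

\textit{Part 2.} By Lemma \ref{lem:transfer}(1), every point of $\bF$ is a limit of points of $\cF(t)$. Conversely, suppose that points $V(t_j)W_jV(t_j)^T\in\cF(t_j)$ converge to $X$. By Lemma \ref{lem:transfer}(2), $W_j$ has a cluster point $W$. Then $W\in\cS(\bM)$ and $X=\bV W\bV^T\in\bF$. Thus $\cF(t)\to\bF$. As a limit of sets, $\bF$ is closed, and it lies in $\cF(0)$ because the data converge. It is nonempty by (R1). Lemma \ref{lem:coercive} now shows that $A_0\bullet X$ attains its minimum $\bar v$ on $\bF$.

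Lemma \ref{lem:transfer}(1), applied to an optimal solution of $(\bar D)$, gives $v(t)\le\bar v+O(\delta(t))$. Hence optimal solutions $V(t)W(t)V(t)^T$ of $(D_t)$ stay bounded as $t\to0$, and so does $W(t)$ by Lemma \ref{lem:transfer}(2). Applying Lemma \ref{lem:transfer}(1) to $W(t)$ gives $\bar v\le v(t)+O(\delta(t))$.

\textit{Part 3.} Let the scalings be $V(t)$ and $V'(t)$. By (R1) and Lemma \ref{lem:transfer}(1), there are $W'(t)\in\cS(\cM(V'(t),t))$ converging to a positive definite matrix. So $V'(t)$ spans the minimal face of $(D_t)$ for small $t$, and likewise $V(t)$ does. Write $V'(t)=V(t)R(t)$ with $R(t)$ nonsingular. By Lemma \ref{lem:transfer}(2) for $V(t)$, the matrices $R(t)W'(t)R(t)^T$ stay bounded. Hence $R(t)$ stays bounded, and by symmetry so does $R(t)^{-1}$. Any cluster point $R$ of $R(t)$ has the stated properties.

\textit{Part 4.} By Part 2, along a regular scaling we have $v(t)\to v(0)$ if and only if $\bF$ contains an optimal solution of $(D)$. Thus the stated condition gives every sequence a subsequence on which $v\to v(0)$, and this implies continuity. Conversely, if $v$ is continuous at $0$, then it is bounded near $0$, and Part 1 supplies the regular scalings.
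\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The equations on the minimal face are consistent, so $\dim\cM(V(t),t)=\rho(t)$. Choose generators $(V^TA_kV,b_k)$ that form a basis of $\cM(V,0)$. By (H2), the generators with the same indices form a basis of $\cM(V(t),t)$ for small $t$. Hence $V(t)$ is a scaling with $\bM=\cM(V,0)$ and $\bF=\cF(0)$. It satisfies (R1) by Lemma \ref{lem:fr}, and (R2) because $V$ has rank $r$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:rate}
|v(t)-v(0)|=O(\varepsilon(t)+\|V(t)-V\|).
\end{equation}
The number $\rho(t)$ does not depend on the matrix chosen to span the face. For a constant face we may thus take $V(t)=V$, which proves the second claim.

In general, Theorem \ref{thm:main} provides $X(t)\in\cF(t)$ with $X(t)\to V\bW V^T$ and $\bW\succ0$. Put
\begin{equation}\label{eq:basis}
V'(t)=X(t)V\big(V^TX(t)V\big)^{-1}.
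\end{equation}
Since $V^TV'(t)=I$, this matrix has rank $r$. Its columns lie in the range of $X(t)$, so it spans the minimal face of $(D_t)$. The matrix $I-VV^T$ annihilates every point of $\cF(0)$, and $X(t)$ violates the equations of $(D)$ by $O(\varepsilon(t))$. Theorem \ref{thm:sturm} therefore yields
\[
V'(t)-V=(I-VV^T)X(t)V\big(V^TX(t)V\big)^{-1}=O\big(\varepsilon(t)^{2^{-d}}\big).
\]
Now apply \eqref{eq:rate} to $V'(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scope}]
Condition \ref{cond:main} holds for every objective. Lemma \ref{lem:coercive} with the zero objective shows that $\cF(t)$ is uniformly bounded for small $t$. So every sequence $t_j\downarrow0$ has a subsequence with a regular scaling. If always $\bF=\cF(0)$, then Theorem \ref{thm:main} gives continuity, and also $\cF(t)\to\cF(0)$. Otherwise some $A_0$ strictly separates a point of $\cF(0)$ from a compact convex set $\bF$, so that $\bar v>v(0)$. This proves Part 1.

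The forward implication of Part 2 follows from Corollary \ref{cor:rate}. For the converse, we have just seen that $\cF(t)\to\cF(0)$. So we can form \eqref{eq:basis}, and $V'(t)\to V$. As the minimal face of $(D_t)$ has order at most $r$, it is spanned by $V'(t)$. This is (H1). By Lemma \ref{lem:fr}, $\dim\cF(t)=r(r+1)/2-\rho(t)$. Affine independence survives small perturbations, so $\dim\cF(t)\ge\dim\cF(0)$ for small $t$. Linear independence does too, so $\rho(t)\ge\rho(0)$. Together these give (H2).
\end{proof}

\section{Analytic and Polynomial Perturbations}\label{sec:effective}

\subsection{Finding the Limit Problem from Reducing Certificates}

The proof of Theorem \ref{thm:main} used the centers of the perturbed problems. For analytic data they need not be computed.

\begin{condition}\label{cond:analytic}
Condition \ref{cond:main} holds, and the data are real analytic at $t=0$. For small $t>0$, the minimal face of $(D_t)$ is spanned by a matrix $P(t)\in\R^{n\times p}$ that is analytic at $0$, with $P(0)$ of rank $p$.
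\end{condition}

If $(D_t)$ is strictly feasible for $t>0$, we take $P(t)=I$. In general, the requirement on $P$ is met after replacing $t$ by a positive integer power of $t$. To see this, recall that the convergent real Puiseux series form a real closed field. Hence a semialgebraic function of analytic data is such a series for small $t>0$. Apply this to a semialgebraic choice of a matrix with orthonormal columns that spans the minimal face.

Fix a positive integer $N$ and put $s=t^{1/N}$. If $V(t)$ is analytic in $s$, then $\cM(V(t),t)$ has, for small $t>0$, a basis that is analytic in $s$ and remains independent at $s=0$. It is obtained from the Smith normal form of the generators over the ring of convergent power series. So $\cM(V(t),t)$ converges, with error $O(s)$.

Start from $V_0(t)=P(t)$, and repeat the following steps for $i=0,1,\dots$
\begin{enumerate}[label=\textit{Step \arabic*.},leftmargin=*]
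\item Compute $\bM_i=\lim_{t\downarrow0}\cM(V_i(t),t)$.
\item Look for $(U_i,0)\in\bM_i$ with $U_i\succeq0$ and $U_i\ne O$. If there is none, stop.
\item Let $\Pi_i$ be the orthogonal projector onto the range of $U_i$, and put
\[
V_{i+1}(t)=V_i(t)(I-\Pi_i+s\Pi_i).
\]
\end{enumerate}
Step 2 is an ordinary search for a reducing certificate and does not involve $t$. Facial reduction would delete the range of $U_i$, whereas Step 3 shrinks it. Every $V_i(t)$ is a scaling. In Example \ref{ex:jump}, one rescaling with $N=1$ suffices.

\begin{theorem}\label{thm:procedure}
Under Condition \ref{cond:analytic}, there are a positive integer $N_0\le2^{p(p+1)/2+2}$ and a number $\nu\ge0$ with the following property. For every multiple $N$ of $N_0$ and every choice of certificates, the procedure stops at an index $\ell\le\nu N$, and one of the following holds.
\begin{enumerate}
\item $\cS(\bM_\ell)$ is empty, and $v(t)\to+\infty$.
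\item $V_\ell(t)$ is a regular scaling on an interval $(0,t_0)$, and $v(t)=\bar v+O(t^{1/N_0})$.
\end{enumerate}
\end{theorem}

In particular, $N=(2^{p(p+1)/2+2})!$ always works. One can also try a small $N$ first, since any scaling that passes (R1) and (R2) gives the correct limit.

\begin{proof}
Let $(Y(t),\tau(t))$ be the center with respect to $P(t)$. It is a semialgebraic function of $P(t)$ and the data, so its entries are convergent Puiseux series. We first bound the denominators of their exponents.

For small $t>0$, the spaces $\cL$ and $\cL^\perp$ have bases whose entries are Laurent series in $t$. Use them to parametrize $(Y,\tau)\in\cL$ and $(S,\sigma)\in(P^TP,1)+\cL^\perp$ by a total of $q=p(p+1)/2+1$ coordinates. By \eqref{eq:opt}, the center together with $(S,\sigma)=(Y^{-1},\tau^{-1})$ solves
\[
YS+SY=2I,\qquad\tau\sigma=1 .
\]
These are $q$ equations of degree at most two.

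Their Jacobian at this solution is nonsingular. Indeed, in an orthonormal eigenbasis of $Y$ with eigenvalues $\lambda_i$, the linearized equations read
\[
\Delta Y_{ij}=-\lambda_i\lambda_j\Delta S_{ij},\qquad\Delta\tau=-\tau^2\Delta\sigma .
\]
Since $\Delta Y\bullet\Delta S+\Delta\tau\Delta\sigma=0$, all increments vanish.

Let $e$ be the least positive integer for which the coordinates of the solution are Laurent series in $t^{1/e}$. The substitutions $t^{1/e}\mapsto\zeta t^{1/e}$ with $\zeta^e=1$ fix the equations. By minimality of $e$, they produce $e$ distinct solutions over the complex Puiseux series, each with nonsingular Jacobian. B\'ezout's inequality gives $e\le2^q$.

Put $N_0=2e$. The $LDL^T$ factorization shows that the Cholesky factor $H$ of $Y$ consists of Laurent series in $t^{1/N_0}$. By \eqref{eq:c1} and the rank of $P(0)$, both $H$ and $\tau$ are bounded. Hence they are analytic in $t^{1/N_0}$. Let $\nu$ be the order of $\det H$ in $t$, and put $G=PH$.

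Now let $N$ be a multiple of $N_0$. We show by induction that $G=V_iH_i$ with $H_i$ analytic in $s$, starting from $H_0=H$. By \eqref{eq:c1}, every $(B,\beta)\in\cM(V_i(t),t)$ satisfies $B\bullet H_iH_i^T=\tau\beta$. In the limit we get $U_i\bullet H_i(0)H_i(0)^T=0$, and so $\Pi_iH_i(0)=O$. Therefore
\[
H_{i+1}=(I-\Pi_i+s^{-1}\Pi_i)H_i
\]
is analytic in $s$, and $G=V_{i+1}H_{i+1}$. The order of $\det H_i$ in $s$ starts at $\nu N$, drops by the rank of $U_i$ at each step, and stays nonnegative. So the procedure stops at some $\ell\le\nu N$.

Suppose that $v$ is bounded above along a sequence $t_j\downarrow0$. By Lemma \ref{lem:coercive} and \eqref{eq:c3}, there are bounded $W_j\in\cS(\cM(G(t_j),t_j))$. The matrices $H_\ell(t_j)W_jH_\ell(t_j)^T$ are then bounded, and their cluster points lie in $\cS(\bM_\ell)$. Thus $v(t)\to+\infty$ if $\cS(\bM_\ell)$ is empty.

Suppose that $\cS(\bM_\ell)$ is nonempty. The stopping rule and Lemma \ref{lem:fr}(2) give (R1). By Lemma \ref{lem:transfer}(1), there are $W(t)\in\cS(\cM(V_\ell(t),t))$ converging to a positive definite matrix. Apply \eqref{eq:c3} to the bounded feasible points
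\[
V_\ell WV_\ell^T=G\,(H_\ell^{-1}WH_\ell^{-T})\,G^T .
\]
It shows that $H_\ell^{-1}$ and $\tau^{-1}$ are bounded. By \eqref{eq:c2},
\[
\big((H_\ell H_\ell^T)^{-1}-V_\ell^TV_\ell,\ 1-\tau^{-1}\big)\in\cM(V_\ell(t),t).
\]
In the limit, $\bM_\ell$ contains a pair $(C-\bV_\ell^T\bV_\ell,\beta)$ with $C\succ0$. A matrix $W$ as in (R2) thus has $C\bullet W=0$, so (R2) holds. The error estimate follows from Theorem \ref{thm:main}(2), applied to a run with $N=N_0$.
\end{proof}

\subsection{Deciding Continuity by One Linear Matrix Inequality}

The procedure above may take many steps. For polynomial data, continuity has a test of polynomial size, and this test needs no constraint qualification. A polynomial is encoded by the list of all its coefficients.

\begin{theorem}\label{thm:lmi}
\begin{enumerate}
\item Suppose that the data are polynomials in $t$ with rational coefficients and that $v(0)$ is finite. One can construct in polynomial time a rational LMI that is feasible if and only if $v$ is continuous at $0$.
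\item From a rational LMI one can construct in polynomial time rational data, affine in $t$, such that $v$ is continuous at $0$ if and only if the LMI is feasible. These data satisfy Condition \ref{cond:main}, and $(D)$ has singularity degree one.
\end{enumerate}
\end{theorem}

In \cite{BLS}, a formal parameter is replaced by a doubly exponential constant, which is then defined through semidefinite duality. We need to multiply variables by such constants, so we use a homogeneous version of that construction.

\begin{lemma}\label{lem:mult}
For $M\ge1$, the line $\{(x,z):z=2^{-2^M}x\}$ is a projection of the solution set of a rational LMI that can be written in time polynomial in $M$.
\end{lemma}
\begin{proof}
Writing $x$ as a difference of nonnegative numbers, we may assume $x\ge0$. Impose
\[
E_i=\begin{pmatrix}a_i&a_{i-1}\\a_{i-1}&x\end{pmatrix}\succeq0,\qquad
\Lambda_i=\begin{pmatrix}\lambda_i&-\lambda_{i-1}/2\\-\lambda_{i-1}/2&\mu_i\end{pmatrix}\succeq0\qquad(i\in[M]),
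\]
together with $a_0=x/2$, $\lambda_M=x$ and $z=a_M=\lambda_0/2-\sum_i\mu_i$. If $x=0$, then all $\lambda_i$ vanish and $z=0$. By homogeneity it remains to treat $x=1$.

Put $\alpha_i=2^{-2^i}$. From $a_i\ge a_{i-1}^2$ we get $z\ge\alpha_M$. Let $E_i^*\succeq0$ be $E_i$ with $a$ replaced by $\alpha$. Then
\[
0\le\sum_iE_i^*\bullet\Lambda_i=\alpha_M-\lambda_0/2+\sum_i\mu_i=\alpha_M-z .
\]
So $z=\alpha_M$. A solution is given by $a_i=\alpha_i$, $\lambda_{i-1}=2\alpha_{i-1}\lambda_i$ and $\mu_i=\alpha_i\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lmi}]
\textit{Part 1.} Ramana's extended dual \cite{Ramana} of $(D_t)$ is an SDP of polynomial size whose coefficients are explicit affine functions of the data. Its objective satisfies $g_t(u)\le v(t)$ at every feasible point $u$, and equality is attained if $v(t)$ is finite. Let $\Sigma$ be the set of pairs $(t,\eta)$ for which there are $X\in\cF(t)$, $X'\in\cF(0)$, and feasible points $u,u'$ of the extended duals of $(D_t)$ and $(D)$, such that
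\[
A_0(t)\bullet X-g_0(u')\le\eta,\qquad A_0\bullet X'-g_t(u)\le\eta .
\]
For fixed $(t,\eta)$ this is an LMI, and
\begin{equation}\label{eq:sigma}
|v(t)-v(0)|<\eta\ \Longrightarrow\ (t,\eta)\in\Sigma\ \Longrightarrow\ |v(t)-v(0)|\le\eta .
\end{equation}

Write each positive semidefinite matrix as $RR^T$ and clear denominators. This describes $\Sigma$ by an existential formula of polynomial size with two free variables. If such a formula has $k$ quantified variables, degrees at most $h\ge2$, and integer coefficients of at most $L$ bits, then it has a quantifier-free equivalent with degrees $h^{O(k)}$ and integer coefficients of $Lh^{O(k)}$ bits \cite[Chapter 14]{BPR}. Hence we can compute a polynomially bounded integer $l$ such that, with $K=2^l$, the set $\Sigma$ is defined by sign conditions on integer polynomials of degree at most $K$ with coefficients of modulus at most $2^K$.

Let $f\neq0$ be one of these polynomials. Let $t^i\eta^j$ be its monomial with the lexicographically least $(i,j)$. On
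\[
\Omega=\{(t,\eta):0<\eta\le2^{-8K},\ 0<t\le\eta^{2K}\},
\]
every other monomial of $f$ is at most $\eta\cdot t^i\eta^j$. Since $(K+1)^22^K\eta<1$, the sign of $f$ is constant on $\Omega$. So $\Omega$ is either contained in $\Sigma$ or disjoint from it. By \eqref{eq:sigma}, $v$ is continuous at $0$ in the first case and discontinuous in the second.

It therefore suffices to test the point $t=2^{-2^{2l+4}}$, $\eta=2^{-2^{l+3}}$ of $\Omega$. By Horner's rule, the LMI at this point can be written with rational coefficients and polynomially many relations $z=tx$ and $z=\eta x$. Replace each relation by the LMI of Lemma \ref{lem:mult}.

\textit{Part 2.} After splitting the variables, the given LMI reads $C_0+\sum_ix_iC_i\succeq0$, $x\ge0$. If it is feasible, then it has a solution with $1+\sum_ix_i\le2^{2^M}$, where $M$ is bounded by a fixed polynomial in the input size \cite{PK}. So it is feasible if and only if the system
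\[
u\ge0,\qquad\sum_{i\ge0}u_i=1,\qquad\sum_{i\ge0}u_iC_i\succeq0,\qquad u_0\ge2^{-2^M}
\]
is feasible. Express the last inequality by $a_0=1/2$, $a_{i-1}^2\le a_i\le1$ and $u_0\ge a_M$. After renaming the variables, we have one LMI $C(u)\succeq0$ of polynomial size, with $u$ restricted to a unit cube.

Let $(D_t)$ minimize $w$ subject to
\[
u_i+u_i'=1\ \text{ for all }i,\qquad S=t\,(C(u)+wI),
\]
where $S$ and the scalars $u_i,u_i',w$ are the diagonal blocks of $X\succeq0$. This problem is feasible for all $t\ge0$. At $t=0$, the identity is a slack matrix of $(P)$, the equation $\tr S=0$ exposes the minimal face, and $v(0)=0$. For $t>0$, the value is the least $w\ge0$ such that $C(u)+wI\succeq0$ for some $u$ in the cube. It does not depend on $t$, and by compactness it is zero exactly when the LMI is feasible.
\end{proof}

\section{Application to a Control Problem}\label{sec:control}

The $H_\infty$ state feedback problem in \cite[Section 5]{SW} maximizes $-\gamma$ over $\gamma\in\R$, $Y_1\in\S^2_+$ and $Y_2\in\R^{1\times2}$ subject to
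\[
\begin{pmatrix}
-\He(AY_1+B_2Y_2)&*&*\\
-C_1Y_1-D_{12}Y_2&\gamma I_2&*\\
-B_1^T&-D_{11}^T&\gamma I_2
\end{pmatrix}\succeq0 .
\]
Here $\He(M)=M+M^T$, the stars are determined by symmetry, and the plant is
\[
\left(\begin{array}{c|c|c}A&B_1&B_2\\\hline C_1&D_{11}&D_{12}\end{array}\right)
=\left(\begin{array}{rr|rr|r}-1&-1&-1&-1&0\\1&0&-1&0&1\\\hline2&-1&-1&0&2\\-1&2&-1&0&-1\end{array}\right).
\]
For six entries of the plant, Sekiguchi and Waki find that a perturbation makes the dual problem strictly feasible, so that their theorem does not apply. They observe continuity numerically and ask for conditions that cover all perturbations of the plant matrices. Theorem \ref{thm:main} does this. Continuity of the optimal $H_\infty$ gain has also been studied within control theory \cite{GS}; our purpose is to derive it here from the general criterion.

\begin{proposition}
Perturb all the plant matrices above simultaneously, by amounts of norm at most $\epsilon(t)\to0$. Then $|v(t)-v(0)|=O(\epsilon(t))$.
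\end{proposition}
\begin{proof}
The second column of $C_1$ and the vector $D_{12}$ are independent. So the equation $C_1(1,\xi)^T+\omega D_{12}=0$ determines $\xi$ and $\omega$ as smooth functions of the plant, with $(\xi,\omega)=(0,-1)$ at $t=0$. Put $Q=\left(\begin{smallmatrix}1&0\\\xi&1\end{smallmatrix}\right)$ and $K=(\omega,0)$. Substitute $Y_1=QY_1'Q^T$ and $Y_2=(KY_1'+Y_2')Q^T$. After a congruence, this replaces $(A,B_1,B_2,C_1)$ by
\[
\big(Q^{-1}(AQ+B_2K),\ Q^{-1}B_1,\ Q^{-1}B_2,\ C_1Q+D_{12}K\big).
\]
The primal value is unchanged, and the perturbation is still $O(\epsilon(t))$.

We may thus assume $C_1=(0\ \ c)$. Write $h=D_{12}$, $B_2=(f_1,f_2)^T$, $A=(a_{ij})$ and $\theta=a_{21}$. At $t=0$,
\[
A=\begin{pmatrix}-1&-1\\0&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad c=\begin{pmatrix}-1\\2\end{pmatrix},\qquad h=\begin{pmatrix}2\\-1\end{pmatrix}.
\]
The point $Y_1=I$, $Y_2=(1,-1)$ with large $\gamma$ is strictly feasible. So the primal and dual values agree for small $t$. With $x_j=(X_{3j},X_{4j})^T$, the dual constraints on $X\in\S^8_+$ are
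\begin{align*}
X_{77}&=2(a_{11}X_{11}+\theta X_{12}),\\
X_{78}&=a_{12}X_{11}+(a_{11}+a_{22})X_{12}+\theta X_{22}+c^Tx_1,\\
X_{88}&=2(a_{12}X_{12}+a_{22}X_{22}+c^Tx_2),\\
0&=f_1X_{11}+f_2X_{12}+h^Tx_1,\\
0&=f_1X_{12}+f_2X_{22}+h^Tx_2,\\
1&=X_{33}+X_{44}+X_{55}+X_{66}.
\end{align*}
They hold for $X=e_3e_3^T$, so Condition \ref{cond:main} is satisfied. We treat the parameters with $\theta\ne0$ and with $\theta=0$ separately.

Where $\theta\ne0$, take $V(t)=\operatorname{diag}(\theta,1,1,1,1,1,\theta,1)$, and divide the six scaled equations by $\theta^2,\theta,1,\theta,1,1$. With $w_j=(W_{3j},W_{4j})^T$, they converge with error $O(\epsilon(t))$ to the independent equations
\begin{gather*}
W_{77}=2(W_{12}-W_{11}),\qquad W_{78}=W_{22}-W_{12}+c^Tw_1,\qquad W_{88}=2c^Tw_2,\\
W_{12}+h^Tw_1=0,\qquad W_{22}+h^Tw_2=0,\qquad W_{33}+\dots+W_{66}=1 .
\end{gather*}
For (R1), take $(W_{11},W_{12},W_{22})=(1,2,5)$ and $(W_{77},W_{78},W_{88})=(2,0,2)$. Since $c$ and $h$ are independent, we can solve for $w_1$ and $w_2$. Take $W_{33},\dots,W_{66}$ large and the other entries zero, and normalize. For (R2), the equation $\bV W\bV^T=O$ makes all rows of $W$ other than $1$ and $7$ vanish. Then $W_{77}=-2W_{11}$ gives $W=O$.

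We next lift an arbitrary $X\in\cF(0)$. The first constraint makes rows $1$ and $7$ of $X$ vanish, and we have $X_{88}=2c^Tx_2$ and $X_{22}+h^Tx_2=0$. Choose $\kappa\in[0,1]$ with
\begin{equation}\label{eq:kappa}
\kappa X_{88}=2(1-\kappa)X_{22}.
\end{equation}
Put $W=JXJ^T$, where $J=I+\kappa(e_1e_2^T+e_7e_8^T)$. Then $W\succeq0$ and $\bV W\bV^T=X$. The first two limit equations become
\[
\kappa^2X_{88}=2\kappa(1-\kappa)X_{22},\qquad\kappa X_{88}=(1-\kappa)X_{22}+\kappa X_{88}/2,
\]
and both follow from \eqref{eq:kappa}. The other four follow from the equations for $X$. Hence $\bF=\cF(0)$.

Where $\theta=0$, rows $1$ and $7$ of every feasible point vanish, because $a_{11}<0$. Let $V(t)$ be the identity with columns $1$ and $7$ removed. Only the third, fifth and sixth equations remain. They converge with error $O(\epsilon(t))$ to independent equations describing $\cF(0)$. A principal submatrix of the positive definite matrix above gives (R1), and (R2) holds because $\bV$ has full column rank.

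In both cases $\bar v=v(0)$ and $\delta(t)=O(\epsilon(t))$. Theorem \ref{thm:main}(2) completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the primal problem is strictly feasible, every finite limit of the perturbed optimal values is the value of a nonsingular limit problem. This gives a necessary and sufficient condition for continuity and the exact size of any jump. The theorem of Sekiguchi and Waki is the case in which the limit problem is the facially reduced one, and there the sharp H\"older exponent is $2^{-d}$. For analytic data the limit problem can be built from reducing certificates, and for polynomial data continuity is exactly as hard to decide as semidefinite feasibility.

Two questions remain. Theorem \ref{thm:lmi}(1) needs no strict feasibility, but our construction of the limit problem does, and a version covering duality gaps would be of interest. We also do not know the best bound on $N_0$ in Theorem \ref{thm:procedure}.

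\begin{thebibliography}{99}
\bibitem{AKW} G. Averkov, V. Kaibel, S. Weltge: Maximum semidefinite and linear extension complexity of families of polytopes. Math. Program. 167 (2018); arXiv:1605.08538.
\bibitem{ABFG} K. Avrachenkov, R. S. Burachik, J. A. Filar, V. Gaitsgory: Constraint augmentation in pseudo-singularly perturbed linear programs. Math. Program. 132 (2012), 179--208.
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy: Algorithms in Real Algebraic Geometry, 2nd ed. Springer, 2006.
\bibitem{BLS} M. Bodirsky, G. Loho, M. Skomra: Reducing stochastic games to semidefinite programming. arXiv:2411.09646.
\bibitem{BS} J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, 2000.
\bibitem{BW} J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program. J. Math. Anal. Appl. 83 (1981), 495--530.
\bibitem{CW} Y.-L. Cheung, H. Wolkowicz: Sensitivity analysis of semidefinite programs without strong duality. Technical report, University of Waterloo, 2014.
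\bibitem{Chubanov} S. Chubanov: A polynomial projection algorithm for linear feasibility problems. Math. Program. 153 (2015), 687--713.
\bibitem{DW} D. Drusvyatskiy, H. Wolkowicz: The many faces of degeneracy in conic optimization. Found. Trends Optim. 3 (2017), 77--170.
\bibitem{GS} P. Gahinet, A. A. Stoorvogel: Continuity properties of the $H_\infty$ optimal gain. Proc. 2nd European Control Conference (1993), 1171--1175.
\bibitem{Langton} S. G. Langton: Valuative criteria for families of vector bundles on algebraic varieties. Ann. of Math. 101 (1975), 88--110.
\bibitem{LKMT} B. F. Louren\c{c}o, T. Kitahara, M. Muramatsu, T. Tsuchiya: An extension of Chubanov's algorithm to symmetric cones. Math. Program. 173 (2019), 117--149.
\bibitem{PG} A. A. Pervozvanskii, V. G. Gaitsgori: Theory of Suboptimal Decisions. Kluwer, 1988.
\bibitem{PK} L. Porkolab, L. Khachiyan: On the complexity of semidefinite programs. J. Global Optim. 10 (1997), 351--365.
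\bibitem{Ramana} M. V. Ramana: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. 77 (1997), 129--162.
\bibitem{Robinson} S. M. Robinson: Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. 12 (1975), 754--769.
\bibitem{SW} Y. Sekiguchi, H. Waki: Perturbation analysis of singular semidefinite programs and its applications to control problems. J. Optim. Theory Appl. 188 (2021); arXiv:1607.05568.
\bibitem{Sturm} J. F. Sturm: Error bounds for linear matrix inequalities. SIAM J. Optim. 10 (2000), 1228--1248.
\bibitem{TV} S. P. Tarasov, M. N. Vyalyi: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. 156 (2008), 2070--2078.
\bibitem{TLMO1} T. Tsuchiya, B. F. Louren\c{c}o, M. Muramatsu, T. Okuno: A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696.
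\bibitem{TLMO2} T. Tsuchiya, B. F. Louren\c{c}o, M. Muramatsu, T. Okuno: Closing duality gaps of SDPs through perturbation. arXiv:2304.04433.
\end{thebibliography}

\end{document}
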